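# A SHORT PROOF OF THE REGRET BOUND FOR OPTIMISTIC AMSGRAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the regret bound for NEW-OPTIMISTIC-AMSGRAD, the main theorem of *Optimistic Acceleration for Optimization*. Our proof is one-dimensional: one potential function handles the momentum step, and completing one square handles the optimistic step. It gives a stronger bound. Two of the four original terms disappear, the other two are multiplied by $1-\beta_1$ and $1/3$, and the condition $\beta_1<\sqrt{\beta_2}$ is not needed. We also correct a misprinted exponent in the original statement.

## 1 INTRODUCTION

Many optimizers for neural nets, including ADAM (Kingma & Ba (2015)) and AMSGRAD (Reddi et al. (2018)), move along an average of past gradients with a separate step size in each coordinate. Optimistic online learning (Chiang et al. (2012); Rakhlin & Sridharan (2013)) supplies a further ingredient, an extra step along a prediction of the next gradient. Wang et al. (2019) put these together in NEW-OPTIMISTIC-AMSGRAD. Their Theorem 1 bounds its regret in terms of the prediction errors.

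Their proof has three stages. The first repeats the analysis of AMSGRAD and leaves a sum of squared momentum vectors. The second extracts a negative term from the optimistic step. The third plays these two against each other, using the way the optimistic direction is built from the momentum.

In this paper we show that this cancellation can be avoided. A potential function charges the momentum step directly to the squared gradients. The optimistic step then converts each squared gradient into a squared prediction error, whatever its direction is. The complete proof consists of the computation in Section 3 and the lemma proved in Appendix A. It relies on no outside result.

## 2 PRELIMINARIES

### 2.1 BRIEF REVIEW OF THE SETTING AND THE ALGORITHM

In round $t$ the learner plays $w_t\in\mathbb R^d$ and observes a gradient or subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. For a benchmark $w^*$, let
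$$\mathrm{Regret}_T:=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^*)\big).$$
We allow any $w^*\in\mathbb R^d$, and in particular the best fixed point of a benchmark set $\mathcal K$. Operations on vectors are element-wise.

**Algorithm 1** NEW-OPTIMISTIC-AMSGRAD (Wang et al. (2019))

Take $\beta_1,\beta_2\in[0,1)$ and step sizes $\eta_t>0$. Start from $w_{1/2}\in\mathbb R^d$, $\theta_0=0$, $v_0\ge0$ and $\hat v_0>0$. For $t=1,\dots,T$:

1. Form the direction $h_t$ from a guess $m_t$ of $g_t$.
2. Play $w_t=w_{t-\frac12}-\frac{4\eta_t}{1-\beta_1}\,h_t/\sqrt{\hat v_{t-1}}$ and observe $g_t$.
3. Set $\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t$.
4. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
5. Set $w_{t+\frac12}=w_{t-\frac12}-\eta_t\,\theta_t/\sqrt{\hat v_t}$.

We have moved the optimistic step from the end of one round to the start of the next. Taking $h_1=0$ gives $w_1=w_{1/2}$. The original listing sets $h_t=\beta_1\theta_{t-2}+(1-\beta_1)m_t$, whereas the original proof uses $h_t=\beta_1\theta_{t-1}+(1-\beta_1)m_t$. We let $h_t$ be arbitrary, which covers both.

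### 2.2 THE ORIGINAL BOUND

Write
$$\|u\|_{\psi_t^*}^2:=\sum_{i=1}^d \frac{u[i]^2}{\hat v_t[i]^{1/2}},\qquad D_\infty:=\max_{1\le t\le T}\|w_{t-\frac12}-w^*\|_\infty .$$
Theorem 1 of Wang et al. (2019) asserts that, for $\beta_1<\sqrt{\beta_2}$,
$$
\begin{aligned}
\mathrm{Regret}_T\le{}&\frac{D_\infty^2}{2\eta_T(1-\beta_1)}\sum_{i=1}^d\hat v_T[i]^{1/2}
+D_\infty^2\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_1\hat v_t[i]^{1/2}}{2\eta_t(1-\beta_1)}\\
&+\sum_{t=1}^T2\eta_t(1-\beta_1)\|g_t-m_t\|_{\psi_t^*}^2
+\sum_{t=1}^T\frac{4\eta_t}{1-\beta_1}\|g_t-h_t\|_{\psi_{t-1}^*}^2 .
\end{aligned}\tag{1}
$$
The last summand appears there in the equivalent form $\frac{\eta_t}{2}\|g_t-h_t\|^2_{(\frac{1-\beta_1}{8}\psi_{t-1})^*}$. Its definition at $t=1$ is the reason for requiring $\hat v_0>0$. Two points about the statement need care.

- The first term is printed with $\hat v_T[i]^2$. This is a misprint: the telescoping sum that produces it, in their equation (14), gives $\hat v_T[i]^{1/2}$.
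- The same step of their proof uses, without listing it, the hypothesis
$$\eta_t/\hat v_t[i]^{1/2}\ \text{ is non-increasing in } t \text{ for every } i. \tag{2}$$
We assume it too. It holds for every non-increasing schedule, including their $\eta_t=\eta/\sqrt t$.

Appendix B shows that the statement is false with the printed exponent, and also false if (2) is dropped.

## 3 THEORETICAL ANALYSIS

Convexity gives $\mathrm{Regret}_T\le\sum_t\langle g_t,w_t-w^*\rangle$, which is a sum over coordinates. Fix one coordinate, omit its index, and put
$$x_t:=w_{t-\frac12}-w^*,\qquad a_t:=\frac{\eta_t}{\sqrt{\hat v_t}},\qquad b_t:=\frac{\eta_t}{(1-\beta_1)\sqrt{\hat v_{t-1}}}.$$
By line 2 of the algorithm, this coordinate contributes
$$\sum_{t=1}^Tg_t(w_t-w^*)=\sum_{t=1}^Tg_tx_t-4\sum_{t=1}^Tb_tg_th_t. \tag{3}$$
The following fact about real sequences controls the first sum. Appendix A contains its proof.

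**Lemma 1.** *Let $\beta_1\in[0,1)$ and $a_1\ge\dots\ge a_T>0$. Suppose that $\theta_0=0$ and that, for $1\le t\le T$,*
$$\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-a_t\theta_t,\qquad |x_t|\le D .$$
*Then, with $c:=\frac{1+\beta_1}{2(1-\beta_1)}$,*
$$\sum_{t=1}^Tg_tx_t\le\frac{D^2}{2a_T}+c\sum_{t=1}^Ta_tg_t^2 .$$

By (2) and lines 3 and 5, the lemma applies with $D=D_\infty$. Moreover $ca_t\le b_t$, because $c\le\frac1{1-\beta_1}$ and $\hat v_t\ge\hat v_{t-1}$. Hence (3) gives
$$\sum_{t=1}^Tg_t(w_t-w^*)\le\frac{D_\infty^2}{2a_T}+\sum_{t=1}^Tb_t\,(g_t^2-4g_th_t)\le\frac{D_\infty^2}{2a_T}+\frac43\sum_{t=1}^Tb_t\,(g_t-h_t)^2, \tag{4}$$
where the last step uses the identity $g^2-4gh=\frac43(g-h)^2-\frac13(g+2h)^2$. Adding (4) over the coordinates proves our theorem.

**Theorem 1.** *Let the losses be convex and let (2) hold. For all $\beta_1,\beta_2\in[0,1)$, all directions $h_t$ and every benchmark $w^*$, Algorithm 1 satisfies*
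$$\mathrm{Regret}_T\le\frac{D_\infty^2}{2\eta_T}\sum_{i=1}^d\hat v_T[i]^{1/2}+\sum_{t=1}^T\frac{4\eta_t}{3(1-\beta_1)}\|g_t-h_t\|_{\psi_{t-1}^*}^2 . \tag{5}$$
*In particular, (1) holds.*

### 3.1 COMPARISON OF THE BOUNDS

All four terms of (1) are nonnegative. The right side of (5) is $1-\beta_1$ times the first of them plus one third of the fourth, so (5) implies (1) on every run.

If $\beta_1\ge\frac12$, as for the usual choice $\beta_1=0.9$, the first term of (5) is also at most the $t=T$ part of the second term of (1). In that range (5) therefore implies the original inequality even with its misprinted exponent.

Removing the second term of (1) changes the rate. Take $\eta_t=\eta/\sqrt t$ and a fixed $\beta_1>0$, with bounded gradients and guesses. That term then has order $D_\infty^2T^{3/2}$, while (5) is $O((1+D_\infty^2)\sqrt T)$. In both bounds $D_\infty$ depends on the trajectory.

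### 3.2 COMPARISON WITH EARLIER PROOFS

**The original proof.** The only earlier proof of (1) that we know is in Appendices B–D of Wang et al. (2019). We keep its first move, which is to split the regret at $w_{t-1/2}$. That proof goes on to apply Young's inequality to the momentum, which creates the second term of (1). It applies Hölder's and Young's inequalities to the optimistic step and retains a negative multiple of $\|w_t-w_{t-1/2}\|^2$. Finally it rewrites this quantity and cancels it against $\|\theta_t\|_{\psi_t^*}^2$ through $\theta_t-h_t=(1-\beta_1)(g_t-m_t)$, which creates the third term.

As printed in their equation (21), this cancellation uses $\theta^2-h^2\le2(\theta-h)^2$, which fails at $(\theta,h)=(2,1)$. It can be repaired by keeping a discarded factor $3$ in front of $h^2$. Our proof has no such stage. No momentum term survives Lemma 1, so no relation among $h_t$, $\theta_t$ and $m_t$ is needed.

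**The later version.** Wang et al. (2021) use Bregman divergences to analyze a variant without the factor $4/(1-\beta_1)$. They obtain a different bound, containing the additional sum $D_\infty^2\beta_1^2\sum_t\|g_t-\theta_{t-1}\|_{\psi_{t-1}^*}$.

**AMSGRAD without optimism.** The work closest to Lemma 1 is Alacaoglu et al. (2020). They removed the analogue of the second term of (1) for AMSGRAD, and the idea of telescoping the product of the momentum and the distance to the benchmark comes from their analysis. They split the regret into three parts, estimate each, and then bound the accumulated momentum in a further lemma that assumes $\beta_1^2<\beta_2$. Their argument allows projections. Algorithm 1 has none, and we use this to replace the separate estimates by a single one-round computation.

**The potential.** The square in (8) below contains the shifted iterate familiar from heavy-ball analyses (Ghadimi et al. (2015); see also Tao et al. (2021)). Bansal & Gupta (2019) survey potential-function proofs in general. The useful feature of our potential is that it is monotone in the step size, so changing step sizes produce no error terms.

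## 4 EXTENSIONS AND FUTURE WORK

The proof uses only (2) and the fact that $\hat v_t$ is positive and non-decreasing. It therefore applies to any diagonal scaling with these properties.

The factor $4/(1-\beta_1)$ in line 2 can also be replaced by any $\rho>c$. Indeed,
$$cg^2-\rho gh=\rho g(g-h)-(\rho-c)g^2\le\frac{\rho^2}{4(\rho-c)}(g-h)^2,$$
so (5) holds with $\frac{\rho^2}{4(\rho-c)}$ in place of $\frac{4}{3(1-\beta_1)}$. This covers $\rho=1$ when $\beta_1<\frac13$. The experiments of Wang et al. (2019) use $\rho=1$ with $\beta_1=0.9$, a case outside both their theorem and ours.

## A PROOF OF LEMMA 1

*Proof.* Put $\kappa:=\beta_1/(1-\beta_1)$, so that $c=\kappa+\frac12$. Convexity of the square gives $\theta_t^2\le\beta_1\theta_{t-1}^2+(1-\beta_1)g_t^2$. Dividing the recursion for $\theta_t$ and this inequality by $1-\beta_1$, we get
$$(1+\kappa)\theta_t-\kappa\theta_{t-1}=g_t,\qquad(1+\kappa)\theta_t^2-\kappa\theta_{t-1}^2\le g_t^2. \tag{6}$$
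For $a>0$, define
$$\Phi_t(a):=\frac{D^2-x_t^2}{2a}+\kappa\theta_{t-1}x_t-c\kappa a\,\theta_{t-1}^2 .$$
Substituting $x_{t+1}=x_t-a_t\theta_t$ and then using (6),
$$
\begin{aligned}
\Phi_{t+1}(a_t)-\Phi_t(a_t)
&=\big((1+\kappa)\theta_t-\kappa\theta_{t-1}\big)x_t-ca_t\big((1+\kappa)\theta_t^2-\kappa\theta_{t-1}^2\big)\\
&\ge g_tx_t-ca_tg_t^2 .
\end{aligned}\tag{7}
$$
For $t\le T$ we have $x_t^2\le D^2$, so each term of $\Phi_t(a)$ is non-increasing in $a$. Thus $\Phi_{t+1}(a_t)\le\Phi_{t+1}(a_{t+1})$ for $t<T$. Also $\Phi_1(a_1)\ge0$, since $\theta_0=0$. Summing (7) therefore gives
$$\sum_{t=1}^T\big(g_tx_t-ca_tg_t^2\big)\le\Phi_{T+1}(a_T)\le\frac{D^2-(x_{T+1}-\kappa a_T\theta_T)^2}{2a_T}\le\frac{D^2}{2a_T}, \tag{8}$$
where the middle inequality holds because $c\ge\kappa/2$. $\square$

## B THE EXPONENT AND THE STEP-SIZE CONDITION

These examples justify the reading of the original theorem in Section 2.2. They play no role in the proof.

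**The printed exponent.** Take $d=T=1$, $\beta_1=0$, any $\beta_2\in(0,1)$, and
$$\ell_1(w)=|w|/10,\quad w^*=0,\quad \eta_1=1,\quad v_0=\hat v_0=0.01,\quad m_1=h_1=0,\quad w_1=w_{1/2}=10 .$$
Then $g_1=0.1$, $\hat v_1=0.01$, $D_\infty=10$ and $\mathrm{Regret}_1=1$. With $\hat v_T^2$ in its first term, the right side of (1) would be $0.005+0+0.2+0.4<1$. By continuity, the failure persists for small $\beta_1>0$.

**Condition (2).** Add a second round with $\ell_2=0$, $m_2=0$ and $\eta_2=100$. Then $g_2=h_2=0$, $\hat v_2=0.01$ and $w_{3/2}=9$, so $D_\infty=10$ and $\mathrm{Regret}_2=1$. The right side of (1), now with the correct exponent, is $0.05+0+0.2+0.4<1$. Hence (1) does not hold for unrestricted step sizes.
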